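\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}

\title{Tight Convergence Neighborhoods for Layer-wise Update Recycling in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reusing old layer updates on the server lowers the upload cost of Federated Learning (FL).
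For \texttt{FedLUAR}, which recycles $\delta$ layers per round, Kim, Kang, and Lee state convergence to a neighborhood of a stationary point when the recycled layers hold a fraction $\kappa<1/16$ of the squared gradient norm.
Their error floor is at least $16\sigma_L^2$, where $\sigma_L^2$ is the variance of one stochastic gradient.
We prove convergence of the same algorithm for every $\kappa<1$, with unbounded staleness and client sampling, and we determine the worst-case floor.
With $m$ fully participating clients, $\tau$ local steps, $L$ layers, $\delta\ge2$, and $\kappa\ge\delta/L$, it is
\[
\Theta\Big(\frac{\sigma_L^2}{m\tau}\,(1-\kappa)^{-\max\{1,\;\delta/2-1\}}\Big).
\]
The constants depend only on $L$ and on a bound $\rho$ on the ratio between layer weight norms.
Such a bound is needed: without it, the earlier theorem fails on a noiseless convex problem.
Finally, we show that drawing the recycling sets a few rounds early, with periodic refreshes, removes the floor and both conditions at no extra communication cost.
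\end{abstract}

\section{Introduction}

Uploading model updates is often the most expensive step of FL.
\texttt{FedLUAR}~\cite{kim} reduces this cost by letting clients skip $\delta$ of the $L$ layers in each round.
For a skipped layer, the server applies the last update it received.
Layers are skipped at random, with a preference for those whose update is small relative to their weights.

The main theorem of~\cite{kim} considers $m$ clients that each take $\tau$ local steps with learning rate $\eta$ on $\cL$-smooth losses.
Let $\sigma_L^2$ and $\sigma_G^2$ be the local and global variances, and let $\kappa$ be the share of the squared gradient norm in the recycled layers.
For $\kappa<1/16$ and $\eta\le(1-16\kappa)/(6\sqrt{30}\cL\tau)$, the theorem asserts
\begin{equation}\label{eq:old}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bx_t)\|^2\le\frac{4}{1-16\kappa}\Big[\frac{F(\bx_0)-F(\bx_T)}{\eta\tau T}+\Big(\frac{\cL\eta}{m}+4+9\cL^2\Big)\sigma_L^2+270\cL^2\eta^2\tau^2\sigma_G^2\Big].
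\end{equation}
We call the part of a bound that remains as $T\to\infty$ and then $\eta\to0$ its \emph{floor}.
The floor of \eqref{eq:old} does not shrink with more clients or more local steps.
The bound also does not cover recycling half of the layers of a network whose layers have comparable gradients.

In this paper, we determine what the algorithm achieves.
First, Theorem~\ref{thm:main} allows every $\kappa<1$ and has a floor proportional to $\sigma_L^2/(m\tau)$.
Second, Theorem~\ref{thm:lower} gives a lower bound with the same dependence on $\sigma_L$, $m$, $\tau$, and, for $\delta\ge2$, $1-\kappa$.
In particular, $\kappa=1$ is the exact threshold.
Third, our upper bound assumes that the weight norms used for layer selection lie within a factor $\rho$ of each other.
Proposition~\ref{prop:rho} shows that \eqref{eq:old} is false without such an assumption, and that our learning rate has the best possible order $\rho^{-\delta}$.

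The analysis also identifies the cause of the floor: the number of times an update is reused depends on its own noise.
Theorem~\ref{thm:ahead} shows that a change in the selection schedule alone gives convergence to stationarity with linear speedup, with no condition on $\kappa$ or $\rho$.

\section{Related Work}

\textbf{Layer-wise Aggregation and Recycling} --
The closest work is~\cite{kim}, from which we take the algorithm, Assumptions 1--3, and the parameter $\kappa$.
We know of no later improvement of \eqref{eq:old} and no lower bound for the algorithm.
FedLAMA~\cite{lama} adapts the aggregation interval of each layer, and the selective fine-tuning analysis of~\cite{selective} has a floor that involves the gradients of unselected layers.
Neither method reapplies old updates.
LAG~\cite{lag} and LBGM~\cite{lbgm} do reuse gradients, but only while a test certifies that the error is small.
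\texttt{FedLUAR} has no such test.

\noindent\textbf{Stale Updates and Delays} --
SEGA~\cite{sega}, FedStale~\cite{stale}, and FedSteer~\cite{steer} combine stored and fresh information, using weights that correct for the sampling distribution.
Asynchronous coordinate descent has been analyzed under unbounded delays with conditions on the delay process~\cite{sun}.
Dahan et al.~\cite{dahan} treat data-dependent delays with bounded stochastic gradients, and explain how delay-dependent weights bias training.
In our setting one noisy update is applied a random number of times, without correction, and the mean of this number can be infinite.
The cited results do not cover this case.

\noindent\textbf{Bias from Skewed Noise} --
Gradient clipping is biased under asymmetric noise~\cite{chen}, and Koloskova et al.~\cite{clip} give tight bounds on its floor.
Our lower bound borrows the use of skewed two-point noise from that literature.
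Here the nonlinearity comes from competition among layers for the recycling slots.

\noindent\textbf{Local SGD} --
Our treatment of client drift and client sampling follows standard FedAvg analyses~\cite{scaffold,reddi}.
The new ingredients of the upper bound are Lemmas~\ref{lem:life} and~\ref{lem:noise}.

\section{Method}

We begin with the idea of the analysis.
We then describe the algorithm and a variant of its schedule, and state their guarantees.

\subsection{Motivation}

The analysis of~\cite{kim} bounds the recycling error by the separate sizes of the old and new updates.
This ignores the descent that an old update provides, and it forces $\kappa$ to be small.
Crediting that descent seems to require bounded staleness, which \texttt{FedLUAR} lacks: a zero update can be recycled forever.

We instead count only the rounds in which a stored update is a noticeable part of the global step.
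In each such round the selection rule has a definite chance of replacing the update.
The expected number of these rounds is therefore bounded, however old the update becomes.
In the other rounds, the update is too small to undo the progress of the remaining layers.

\subsection{Layer-wise Update Recycling}

\textbf{Recycling Rule} --
Fix $1\le\delta\le L-1$ and put $\gamma=\eta\tau$.
A subscript $l$ denotes the block of a vector in layer $l$.
Algorithm~\ref{alg} restates \texttt{FedLUAR}, with updates divided by $-\gamma$.

\begin{algorithm}[h]
\caption{\texttt{FedLUAR}~\cite{kim}}\label{alg}
\begin{algorithmic}[1]
\State $\cR_0=\emptyset$.
\For{$t=0,\dots,T-1$}
\State Sample a uniformly random set $\mathcal A_t$ of $a$ of the $m$ clients.
\State Each $i\in\mathcal A_t$ takes $\tau$ SGD steps from $\bx^i_{t,0}=\bx_t$ and uploads the layers outside $\cR_t$.
\State With $\bu_t=\frac1{a\gamma}\sum_{i\in\mathcal A_t}(\bx_t-\bx^i_{t,\tau})$, set $\bv_{t,l}=\bu_{t,l}$ for $l\notin\cR_t$ and $\bv_{t,l}=\bv_{t-1,l}$ for $l\in\cR_t$.
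\State $\bx_{t+1}=\bx_t-\gamma\bv_t$.
\State Compute the scores $s_{t,l}=\gamma\|\bv_{t,l}\|/w_{t,l}$.
\State Draw a set $\cR_{t+1}$ of $\delta$ layers with weights $1/s_{t,l}$.\label{line:draw}
\EndFor
\end{algorithmic}
\end{algorithm}

In line~\ref{line:draw}, layers are drawn one at a time without replacement, each with probability proportional to its weight among those remaining.
Layers with score zero are drawn first, in uniformly random order.
Let $\beta(t,l)=\max\{j\le t:l\notin\cR_j\}$ be the round of the latest refresh, so that $\bv_{t,l}=\bu_{\beta(t,l),l}$.
The denominator $w_{t,l}$ is $\|\bx_{t,l}\|$ if scores are recomputed in every round, and $\|\bx_{\beta(t,l),l}\|$ if they are kept between refreshes.
All our results hold under either convention.

\noindent\textbf{Look-ahead Selection} --
Our variant changes only the choice of the recycling sets.
Partition the layers into groups $\mathcal G_0,\dots,\mathcal G_{P-1}$ of size at most $L-\delta$, and require $\cR_t$ to avoid $\mathcal G_{t\bmod P}$.
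Fix $\cR_1,\dots,\cR_{P-1}$ before training.
In line~\ref{line:draw}, use the current scores to draw $\cR_{t+P}$ from the layers allowed in that round.
For example, with $L=20$, $\delta=10$, and four equal groups, the scores choose 10 of 15 candidates in each round.

\noindent\textbf{Potential Limitations} --
Our upper and lower bounds on the floor match for fixed $L$ and $\rho$.
We do not determine its optimal dependence on these two parameters, and for $\delta=1$ a gap of a factor $1/(1-\kappa)$ remains.
The constants are large when $\rho$ is large or nearly all layers are recycled.
We have not tested look-ahead selection empirically.

\subsection{Theoretical Analysis}

The objective is $F=\frac1m\sum_{i=1}^mF_i$, where $F_i(\bx)=\E_{\xi\sim D_i}f(\bx,\xi)$ may be non-convex.
Every local step uses a fresh independent sample.
Let $D=F(\bx_0)-\inf F<\infty$; the upper bounds use only $F(\bx_0)-\E F(\bx_T)\le D$.

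\smallskip
\noindent\textbf{Assumption 1.} \textit{(Smoothness) Each $\nabla F_i$ is $\cL$-Lipschitz.}

\noindent\textbf{Assumption 2.} \textit{(Unbiasedness) $\E_{\xi\sim D_i}\nabla f(\bx,\xi)=\nabla F_i(\bx)$ for all $i$ and $\bx$.}

\noindent\textbf{Assumption 3.} \textit{(Variances) $\E_{\xi\sim D_i}\|\nabla f(\bx,\xi)-\nabla F_i(\bx)\|^2\le\sigma_L^2$ and $\|\nabla F_i(\bx)-\nabla F(\bx)\|^2\le\sigma_G^2$ for all $i$ and $\bx$.}

\noindent\textbf{Assumption 4.} \textit{(Comparable weight norms) Almost surely, $0<w_{t,l}\le\rho\,w_{t,k}$ for all layers $l,k$ and all $t<T$.}
\smallskip

The server can check Assumption 4 during training.
It can also enforce it by clipping the denominators, since our upper bound holds for any denominators known at the end of round $t$.

Write $\bg_t=\nabla F(\bx_t)$.
We need the $\kappa$-condition of~\cite{kim} only on average:
\begin{equation}\label{eq:kappa}
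\E\sum_{t<T}\sum_{l\in\cR_t}\|\bg_{t,l}\|^2\le\kappa\,\E\sum_{t<T}\|\bg_t\|^2,\qquad 0\le\kappa<1.
\end{equation}
Put $\mu=(m-a)/(m-1)$, with $\mu=0$ if $m=1$, and define
\[
\nu^2=\frac{\sigma_L^2}{a\tau}+\frac{\mu\sigma_G^2}{a},\qquad
\zeta^2=\frac{\sigma_L^2}{\tau}+\sigma_G^2,\qquad
\Lambda(z)=\prod_{k=1}^{\delta}\Big(1+\frac{4\rho\sqrt{\delta/z}}{(L-k)^{3/2}}\Big)\quad(z>0).
\]
The selection rule enters our bounds through the constants
\[
K=\Lambda(1-\kappa),\qquad J=\max\{\Lambda(1),\,(1-\kappa)^2K\},\qquad H=\min\{K,\,9\delta J\}.
\]

\noindent\textbf{Noise Definition} --
Let $\cF_t$ be the history at the start of round $t$, including all recycling sets drawn so far.
Let $\cF_t^+$ be the history just before the draw at the end of round $t$; it determines $\bv_t$ and $\bx_{t+1}$.
Set
\[
\bar\bu_t=\E[\bu_t\mid\cF_t],\qquad \be_t=\bu_t-\bar\bu_t,\qquad
\psi_{t,l}=\tfrac12\max\{0,\ \|\be_{t,l}\|^2-\|\bar\bu_{t,l}\|^2\}.
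\]
Thus $\psi_{t,l}$ measures how far the noise in a layer exceeds its signal.

Call layer $l$ \emph{$z$-visible} in round $t$ if $16\delta\|\bv_{t,l}\|^2>z\|\bv_t\|^2$.
Let $N_{j,l}(z)$ count the rounds $t$ with $j<t<T$ such that $l\in\cR_{j+1}\cap\dots\cap\cR_t$ and $l$ is $z$-visible in round $t$.
Let $\cC$ be the set of pairs $(t,l)$ with $t<T$ such that $l\in\cR_t$ and $l$ is $(1-\kappa)$-visible in round $t$.
All proofs are in the Appendix.

\begin{lemma}\label{lem:life}
(lifetime) Under Assumption 4, Algorithm~\ref{alg} satisfies $\E[N_{j,l}(z)\mid\cF_j^+]\le\Lambda(z)$ for every $\cF_j^+$-measurable $z>0$.
\end{lemma}

\begin{lemma}\label{lem:noise}
(noise) Under Assumptions 1--4, if $\eta\le1/(4\cL\tau)$, Algorithm~\ref{alg} satisfies
\[
\Psi:=\E\sum_{(t,l)\in\cC}\psi_{\beta(t,l),l}\le\frac9{32}\sum_{t<T}\E\|\bv_t\|^2+HT\nu^2.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--4 and \eqref{eq:kappa} hold, and let $\eta\le\frac{\sqrt{1-\kappa}}{48K\cL\tau}$.
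With $\omega=\min\{1,\,33\kappa+16\cL\eta\tau\}$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bx_t)\|^2\le\frac5{1-\kappa}\Big[\frac{D}{\eta\tau T}+2\omega H\nu^2+9K\cL^2\eta^2\tau^2\zeta^2\Big].
\end{equation}
\end{theorem}

\noindent\textbf{Remark 1.} \textit{The constants are bounded independently of depth when $\delta/L$ is fixed, because $1+x\le e^x$ gives
\[
H\le K\le\exp\Big(\frac{4\rho}{\sqrt{1-\kappa}}\Big(\frac{\delta}{L-\delta}\Big)^{3/2}\Big).
\]
If $\kappa$ and $\delta/L$ are at most $1/16$, then $K\le e^{\rho/14}$.
For $a=m$, the floor is then at most $11e^{\rho/14}\min\{1,33\kappa\}\,\sigma_L^2/(m\tau)$, whereas that of \eqref{eq:old} is at least $16\sigma_L^2$.}

\smallskip
\noindent\textbf{Remark 2.} \textit{Since $K\le(1-\kappa)^{-\delta/2}\Lambda(1)$, the floor of \eqref{eq:main} is always at most
\begin{equation}\label{eq:floor}
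90\,\delta\,\Lambda(1)\,(1-\kappa)^{-\max\{1,\,\delta/2-1\}}\,\nu^2.
\end{equation}
For $a=m$ and fixed $\kappa$ and $\rho$, the unmodified algorithm can therefore reach any accuracy: take $\eta\tau$ small, and then take $\tau$ and $T$ large.}

\begin{theorem}\label{thm:ahead}
Under Assumptions 1--3 alone, if $\eta\le1/(4P\cL\tau)$, look-ahead selection gives
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bx_t)\|^2\le\frac{6D}{\eta\tau T}+12P^2\cL\eta\tau\,\nu^2+6P\cL^2\eta^2\tau^2\zeta^2.
\]
This holds for every rule that chooses an allowed set $\cR_{t+P}$ from the history $\cF_t^+$.
\end{theorem}

\noindent\textbf{Remark 3.} \textit{Let $\eta\tau$ be the smallest of $1/(4P\cL)$, $(D/(P^2\cL\nu^2T))^{1/2}$, and $(D/(P\cL^2\zeta^2T))^{1/3}$.
The bound becomes
\[
O\Big(P\sqrt{\frac{\cL D\nu^2}{T}}+P^{1/3}\Big(\frac{\cL D\zeta}{T}\Big)^{2/3}+\frac{P\cL D}{T}\Big).
\]
For $a=m$ and fixed $P$, the leading term is $O(\sqrt{\cL D\sigma_L^2/(m\tau T)})$.
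It matches the $\Omega(\cL D\sigma_L^2\varepsilon^{-4})$ stochastic gradients that any method needs, in the worst case, to reach $\E\|\nabla F\|\le\varepsilon$ for small $\varepsilon$~\cite{arjevani}.}

\subsection{Memory Usage Analysis}

Look-ahead selection stores $P\delta$ layer indices on the server, in addition to the recycled updates.
Clients keep no state between rounds.
As in Algorithm~\ref{alg}, they upload $L-\delta$ layers in every round after the first.

\section{Worst-Case Study}

\subsection{Comparative Study}

The next theorem matches \eqref{eq:floor}, and Table~\ref{tab} compares the guarantees.
We say that \eqref{eq:kappa} holds \emph{pointwise} if, at every $\bx$, any $\delta$ layers hold at most a fraction $\kappa$ of $\|\nabla F(\bx)\|^2$.
For non-constant $F$, this requires $\kappa\ge\delta/L$.

\begin{theorem}\label{thm:lower}
There is $c_L>0$, depending only on $L$, with the following property.
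Fix $2\le\delta\le L-1$, $\kappa\in[\delta/L,1)$, $\rho>1$, $a=m\ge1$, $\tau\ge1$, and $\cL,\sigma_L>0$.
Then there is $D_0<\infty$ such that, for every $T$ and every $\eta\le1/(\cL\tau)$, some convex problem with identical clients and some initial point satisfy $D\le D_0$, Assumptions 1--4, and \eqref{eq:kappa} pointwise, while Algorithm~\ref{alg} has
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bx_t)\|^2\ge c_L\,(1-\kappa)^{-\max\{1,\,\delta/2-1\}}\,\frac{\sigma_L^2}{m\tau}.
\]
For $\delta=1$, the same statement holds with right-hand side $c_L\sigma_L^2/(m\tau)$.
\end{theorem}

Since $D_0$ is independent of $T$ and $\eta$, this is a lower bound on the floor.
For $\delta\ge2$ it diverges as $\kappa\to1$, so no floor that is uniform over problems exists at $\kappa=1$.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}\toprule
Result & Selection & Conditions & Floor ($a=m$)\\\midrule
\eqref{eq:old}, as stated in~\cite{kim} & original & $\kappa<1/16$ & $(16+36\cL^2)\sigma_L^2/(1-16\kappa)$\\
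Theorems~\ref{thm:main} and~\ref{thm:lower} & original & $\kappa<1$, Assumption 4 & $\Theta\big(\frac{\sigma_L^2}{m\tau}(1-\kappa)^{-\max\{1,\delta/2-1\}}\big)$\\
Theorem~\ref{thm:ahead} & look-ahead & none & $0$\\\bottomrule
\end{tabular}
\caption{Guarantees under Assumptions 1--3. The lower bound in the second row is for $\delta\ge2$ and $\kappa\ge\delta/L$. The constants in that row depend on $L$ and $\rho$.}\label{tab}
\end{table}

\subsection{Ablation Study}

We now examine what happens when Assumption 4 is removed.

\begin{proposition}\label{prop:rho}
Let $m=\tau=1$, $\eta\le1$, $\eta T\ge6$, and $\rho\ge3L\sqrt{\eta T}\,(2T)^{1/\delta}$.
There is a noiseless convex problem with $\cL=L$ and $D\le L+2$ that satisfies Assumptions 1--4, and \eqref{eq:kappa} pointwise with $\kappa=\delta/L$, on which Algorithm~\ref{alg} has
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bx_t)\|^2\ge\frac1{24L}.
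\]
\end{proposition}

Take $L=17$, $\delta=1$, and any learning rate admitted in \eqref{eq:old}.
The variance bounds may be chosen arbitrarily small, so the proposition contradicts \eqref{eq:old} for large $T$.
The gap is in the noise lemma of~\cite{kim}.
Its proof bounds a sum over stale indices $t-k$ by the corresponding sum over $t$, although one stale index can occur many times.

The proposition also limits the learning rate.
Suppose that a bound $CD/(\eta T)$ holds for all $T$ on these noiseless problems, with $C$ independent of $\rho$.
Choose $T=\lceil C'/\eta\rceil$ with $C'=6+24L(L+2)C$.
The proposition contradicts the supposed bound unless $\eta=O_{L,C}(\rho^{-\delta})$.
For fixed $L$ and $\kappa$, this is the order allowed by Theorem~\ref{thm:main}.

\section{Conclusion}

When layer weight norms are comparable, \texttt{FedLUAR} converges to a neighborhood of a stationary point for every $\kappa<1$, without a staleness bound.
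The size of the neighborhood is proportional to the variance of the aggregated update, and for $\delta\ge2$ we found its exact growth exponent as $\kappa\to1$.
Look-ahead selection removes the neighborhood by fixing a bounded lifetime for each update before its noise is observed.
The optimal dependence of the floor on $L$ and $\rho$ remains open.

\appendix
\section{Appendix}

Section~\ref{app:upper} proves the convergence guarantees.
Section~\ref{app:lower} constructs the hard instances.

\subsection{Theoretical Analysis}\label{app:upper}

Sums over rounds run from $0$ to $T-1$.
Put $\bb_t=\bar\bu_t-\bg_t$ and
\begin{gather*}
G=\E\sum_t\|\bg_t\|^2,\qquad V=\E\sum_t\|\bv_t\|^2,\qquad S=\E\sum_t\|\bb_t\|^2,\\
A=\E\sum_t\sum_{l\notin\cR_t}\|\bg_{t,l}\|^2,\qquad M=\E\sum_t\sum_{l\notin\cR_t}\|\bar\bu_{t,l}\|^2.
\end{gather*}
These quantities are finite, by the next lemma and induction on $t$.
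Since $\cR_t$ is $\cF_t$-measurable, Jensen's inequality gives $M\le V$.
Summing the smoothness inequality for $F(\bx_t-\gamma\bv_t)$ gives
\begin{equation}\label{eq:descent}
\E\sum_t\langle\bg_t,\bv_t\rangle\le\frac D\gamma+\frac{\cL\gamma}2V.
\end{equation}

\begin{lemma}\label{lem:local}
(model discrepancy) Under Assumptions 1--3, if $\cL\gamma\le1/4$, then
\[
\E[\|\be_t\|^2\mid\cF_t]\le2\nu^2\qquad\text{and}\qquad\|\bb_t\|^2\le2\cL^2\gamma^2(\|\bg_t\|^2+\zeta^2).
\]
\end{lemma}

\begin{proof}
Condition on $\cF_t$.
For the analysis, let all $m$ clients run their local steps, independently of $\mathcal A_t$.
Consider deterministic paths $\by_j^i=\bx_t-\eta\sum_{k<j}\bh_k^i$ such that $\frac1m\sum_i\|\nabla F_i(\by_k^i)-\bh_k^i\|^2\le r^2$ for all $k<\tau$.
Put $d_j^2=\frac1m\sum_i\E\|\bx_{t,j}^i-\by_j^i\|^2$.
If $\boldsymbol\varepsilon_k^i$ is the gradient noise in step $k$, then
\[
\by_j^i-\bx^i_{t,j}=\eta\sum_{k<j}\big(\nabla F_i(\bx^i_{t,k})-\nabla F_i(\by^i_k)\big)+\eta\sum_{k<j}\big(\nabla F_i(\by^i_k)-\bh^i_k+\boldsymbol\varepsilon^i_k\big).
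\]
The second sum is a deterministic vector plus a mean-zero martingale.
Minkowski's inequality gives $d_j\le\eta\cL\sum_{k<j}d_k+\eta(j^2r^2+j\sigma_L^2)^{1/2}$.
Taking the maximum over $j\le\tau$ and using $(1-\cL\gamma)^{-2}\le2$, we get
\begin{equation}\label{eq:path}
\max_{j\le\tau}d_j^2\le2\gamma^2(r^2+\sigma_L^2/\tau).
\end{equation}

First take $\bh_k^i=0$, for which $r^2=\|\bg_t\|^2+\sigma_G^2$ is valid.
Since $\bb_t=\frac1{m\tau}\sum_{i}\sum_{j<\tau}\E[\nabla F_i(\bx^i_{t,j})-\nabla F_i(\bx_t)]$, we have $\|\bb_t\|\le\cL\max_jd_j$.
This proves the second claim.

Next let $\bu^i=(\bx_t-\bx^i_{t,\tau})/\gamma$, and put
\[
Q_1=\frac1m\sum_i\E\|\bu^i-\E\bu^i\|^2,\qquad Q_2=\frac1m\sum_i\|\E\bu^i-\bar\bu_t\|^2.
\]
A mean minimizes the mean squared distance.
Hence \eqref{eq:path} with $\bh_k^i=\nabla F_i(\by^i_k)$ and $r=0$ gives $Q_1\le2\sigma_L^2/\tau$.
With $\bh_k^i=\nabla F(\by_k^i)$ and $r=\sigma_G$, the path is common to all clients, so \eqref{eq:path} gives $Q_1+Q_2\le2\zeta^2$.
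By independence of the clients and the variance formula for sampling without replacement,
\[
\E\|\be_t\|^2=\frac{Q_1+\mu Q_2}{a}=\frac{(1-\mu)Q_1+\mu(Q_1+Q_2)}a\le2\nu^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:life}]
Suppose that $l$ is $z$-visible in round $t$, so that $\bv_{t,l}\ne0$.
Consider the $k$th draw for $\cR_{t+1}$, given that $l$ has not yet been drawn.
A set $\mathcal O$ of $L-k$ other layers remains.
If one of them has score zero, this draw misses $l$.
Otherwise, the harmonic mean of their update norms is at most their quadratic mean, so
\[
\sum_{i\in\mathcal O}\frac1{\|\bv_{t,i}\|}\ge\frac{(L-k)^{3/2}}{\|\bv_t\|}.
\]
The odds of drawing $l$ are therefore
\[
\frac{1/s_{t,l}}{\sum_{i\in\mathcal O}1/s_{t,i}}\le\frac{\rho\|\bv_t\|}{(L-k)^{3/2}\|\bv_{t,l}\|}\le\frac{4\rho\sqrt{\delta/z}}{(L-k)^{3/2}}.
\]
Multiplying the probabilities of missing $l$ gives $\Pr(l\notin\cR_{t+1}\mid\cF_t^+)\ge1/\Lambda(z)$.

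Let $I_t$ indicate that round $t$ is counted in $N_{j,l}(z)$.
It is $\cF_t^+$-measurable.
Moreover, $\sum_tI_t\mathbf 1\{l\notin\cR_{t+1}\}\le1$, since no round is counted after a refresh.
Taking conditional expectations gives $\E[\sum_tI_t\mid\cF_j^+]/\Lambda(z)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Group the pairs in $\cC$ by their refresh round.
Lemmas~\ref{lem:life} and~\ref{lem:local} give
\[
\Psi=\E\sum_j\sum_{l\notin\cR_j}\psi_{j,l}N_{j,l}(1-\kappa)\le\frac K2\,\E\sum_j\|\be_j\|^2\le KT\nu^2.
\]
It remains to prove the claim with $9\delta J$ in place of $H$, and we may assume $\nu>0$.

Put $\alpha=8J\nu^2$.
Each round has at most $\delta$ recycled layers.
Hence the pairs $(t,l)\in\cC$ with $\psi_{\beta(t,l),l}\le\max\{\alpha,\|\bv_t\|^2/(4\delta)\}$ contribute at most $\delta\alpha T+V/4$.
Let $\Psi'$ be the contribution of the remaining pairs.

Fix $j$ and $l\notin\cR_j$ with $\psi_{j,l}>\alpha$, and drop these indices from $\psi$, $\be$, $\bu$, and $\bar\bu$.
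Define the $\cF_j^+$-measurable number
\[
z=\frac{4\psi}{\|\be\|^2}=2\Big(1-\frac{\|\bar\bu\|^2}{\|\be\|^2}\Big)\in(0,2].
\]
Since $\|\be\|>\|\bar\bu\|$, we have $\psi=\frac12(\|\be\|-\|\bar\bu\|)(\|\be\|+\|\bar\bu\|)\le\|\bu\|\|\be\|$.
Thus $\|\bu\|^2\ge z\psi/4$.
Every remaining pair $(t,l)$ with $\beta(t,l)=j$ then satisfies
\[
16\delta\|\bv_{t,l}\|^2\ge4\delta z\psi>z\|\bv_t\|^2.
\]
So it is counted in $N_{j,l}(z')$, where $z'=\max\{z,1-\kappa\}$.
By Lemma~\ref{lem:life}, the contribution of $(j,l)$ has conditional expectation at most $\psi\Lambda(z')$ given $\cF_j^+$.

If $z\ge1$, then $\psi\Lambda(z')\le\frac12\|\be\|^2\Lambda(1)\le\frac J2\|\be\|^2$.

If $z<1$, then $\|\be\|^2<2\|\bar\bu\|^2$.
We also have $z^2\Lambda(z')\le J$.
This is immediate for $z\le1-\kappa$.
On $[1-\kappa,1]$, the function $\log(z^2\Lambda(z))$ is convex in $\log z$, so it is largest at an endpoint.
Using $\psi>\alpha$, we obtain
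\[
\psi\Lambda(z')\le\frac{\psi^2}{\alpha}\Lambda(z')=\frac{z^2\Lambda(z')\|\be\|^4}{16\alpha}\le\frac{J}{8\alpha}\|\bar\bu\|^2\|\be\|^2.
\]

Add the two bounds, condition on $\cF_j$, and apply Lemma~\ref{lem:local}:
\[
\Psi'\le\E\sum_j\sum_{l\notin\cR_j}\Big(\frac J2+\frac{J}{8\alpha}\|\bar\bu_{j,l}\|^2\Big)\|\be_{j,l}\|^2\le JT\nu^2+\frac{J\nu^2}{4\alpha}M\le JT\nu^2+\frac V{32}.
\]
Therefore $\Psi\le\frac9{32}V+(8\delta+1)JT\nu^2\le\frac9{32}V+9\delta JT\nu^2$.
\end{proof}

\begin{lemma}\label{lem:frame}
(framework) Under the hypotheses of Theorem~\ref{thm:main},
\[
\frac A4\le\frac D\gamma+2\omega HT\nu^2+\frac92KS.
\]
\end{lemma}

\begin{proof}
Let $\cQ$ be the set of recycled pairs $(t,l)$, $t<T$, outside $\cC$.
Let $V_\cC$ and $V_\cQ$ be the expected sums of $\|\bv_{t,l}\|^2$ over these two sets.
Split the left side of \eqref{eq:descent} as $T_1+T_2+T_3$, where the terms sum over fresh pairs, $\cQ$, and $\cC$, respectively.

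\smallskip\noindent\textbf{Bounding $T_1$.}
Since $\cR_t$ is $\cF_t$-measurable, the polarization identity gives
\begin{equation}\label{eq:T1}
T_1=\E\sum_t\sum_{l\notin\cR_t}\langle\bg_{t,l},\bar\bu_{t,l}\rangle\ge\tfrac12(A+M-S).
\end{equation}

\noindent\textbf{Bounding $T_2$.}
The definition of visibility gives $V_\cQ\le(1-\kappa)V/16$, and \eqref{eq:kappa} gives $(1-\kappa)G\le A$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:T2}
T_2\ge-\sqrt{GV_\cQ}\ge-\tfrac14\sqrt{AV}\ge-\frac A4-\frac V{16}.
\end{equation}

\noindent\textbf{Bounding $T_3$.}
For $(t,l)\in\cC$, write $\beta=\beta(t,l)$ and
\[
\langle\bg_{t,l},\bv_{t,l}\rangle=\langle\bar\bu_{\beta,l},\bu_{\beta,l}\rangle-\langle\bb_{\beta,l},\bv_{t,l}\rangle+\langle\bg_{t,l}-\bg_{\beta,l},\bv_{t,l}\rangle.
\]
By polarization, the first term is at least $\frac12\|\bv_{t,l}\|^2-\psi_{\beta,l}$.
The second has absolute value at most $\frac1{16}\|\bv_{t,l}\|^2+4\|\bb_{\beta,l}\|^2$.
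By Lemma~\ref{lem:life}, the expected sum of this bound over $\cC$ is at most $V/16+4KS$.

For the third term, $\bv_{j,l}=\bv_{t,l}$ whenever $\beta\le j\le t$.
Telescoping the gradient difference gives
\begin{align}
\E\sum_{(t,l)\in\cC}|\langle\bg_{t,l}-\bg_{\beta,l},\bv_{t,l}\rangle|
&\le\E\sum_j\sum_lN_{j,l}(1-\kappa)\,\|\bg_{j+1,l}-\bg_{j,l}\|\,\|\bv_{j,l}\|\nonumber\\
&\le K\,\E\sum_j\|\bg_{j+1}-\bg_j\|\,\|\bv_j\|\le K\cL\gamma V.\label{eq:drift}
\end{align}
The second step uses the $\cF_j^+$-measurability of both norms, Lemma~\ref{lem:life}, and the Cauchy--Schwarz inequality over layers.
Hence
\begin{equation}\label{eq:T3}
T_3\ge\tfrac12V_\cC-\Psi-\frac V{16}-4KS-K\cL\gamma V.
\end{equation}

\noindent\textbf{Combining the bounds.}
By Lemma~\ref{lem:local}, the fresh pairs contribute at most $M+2T\nu^2$ to $V$.
Thus
\[
\tfrac12(M+V_\cC)\ge\tfrac12(V-V_\cQ)-T\nu^2\ge\tfrac{15}{32}V-T\nu^2.
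\]
Insert \eqref{eq:T1}, \eqref{eq:T2}, \eqref{eq:T3}, and Lemma~\ref{lem:noise} into \eqref{eq:descent}.
Since $(K+\frac12)\cL\gamma\le\frac1{32}$, the resulting coefficient of $V$ on the left is at least $(15-9-2-2-1)/32=1/32$.
Using $H,K\ge1$, we get
\begin{equation}\label{eq:first}
\frac A4+\frac V{32}\le\frac D\gamma+2HT\nu^2+\frac92KS.
\end{equation}
This proves the lemma when $\omega=1$.

Suppose that $\omega<1$, so that $\kappa<1/33$.
By \eqref{eq:kappa}, $G-A\le\frac\kappa{1-\kappa}A$.
Therefore
\[
T_2+T_3\ge-\sqrt{(G-A)V}\ge-\frac A4-\frac{\kappa}{1-\kappa}V.
\]
Together with \eqref{eq:descent} and \eqref{eq:T1}, this yields
\begin{equation}\label{eq:second}
\frac A4\le\frac D\gamma+\frac S2+\Big(\frac\kappa{1-\kappa}+\frac{\cL\gamma}2\Big)V\le\frac D\gamma+\frac92KS+\frac\omega{32}V.
\end{equation}
Add $\omega$ times \eqref{eq:first} to $1-\omega$ times \eqref{eq:second}.
The multiple of $V$ on the left is at least that on the right, and the claim follows.
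\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:local} and the learning rate condition give
\[
\frac92KS\le9K\cL^2\gamma^2(G+T\zeta^2)\le\frac{1-\kappa}{256}G+9K\cL^2\gamma^2T\zeta^2.
\]
Since $A\ge(1-\kappa)G$, Lemma~\ref{lem:frame} implies
\[
\frac{63}{256}(1-\kappa)G\le\frac D\gamma+2\omega HT\nu^2+9K\cL^2\gamma^2T\zeta^2.
\]
Divide by $T$ and use $256/63<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ahead}]
Let $\lambda_{j,l}$ be the number of rounds $t<T$ with $\beta(t,l)=j$.
Layer $l$ is refreshed in at least one of the rounds $j+1,\dots,j+P$.
Hence $\lambda_{j,l}\le P$, and $\lambda_{j,l}$ is determined by $\cR_j,\dots,\cR_{j+P-1}$.
These sets are chosen before round $j$, so $\lambda_{j,l}$ is $\cF_j$-measurable.

Put $\tilde G=\E\sum_{j,l}\lambda_{j,l}\|\bg_{j,l}\|^2$ and $\tilde M=\E\sum_{j,l}\lambda_{j,l}\|\bar\bu_{j,l}\|^2$.
Conditioning on $\cF_j$ gives
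\[
V=\E\sum_{j,l}\lambda_{j,l}\|\bu_{j,l}\|^2\le\tilde M+2PT\nu^2,\qquad
\E\sum_{j,l}\lambda_{j,l}\langle\bg_{j,l},\bu_{j,l}\rangle\ge\tfrac12(\tilde G+\tilde M-PS).
\]
Apply the telescoping argument of \eqref{eq:drift} to all recycled pairs.
Each term now occurs at most $P-1$ times, so
\[
\E\sum_t\langle\bg_t,\bv_t\rangle\ge\tfrac12(\tilde G+\tilde M-PS)-(P-1)\cL\gamma V.
\]
Next, $\sum_l\|\bg_{t,l}-\bg_{\beta(t,l),l}\|^2\le P\sum_{j=\max\{0,t-P+1\}}^{t-1}\|\bg_{j+1}-\bg_j\|^2$.
It follows that $G\le2\tilde G+2P^2\cL^2\gamma^2V$.
Combining these bounds with \eqref{eq:descent} and $P\cL\gamma\le1/4$,
\[
\frac G4+\frac{\tilde M}2\le\frac D\gamma+\frac{PS}2+\Big(P\cL\gamma+\frac{P^2\cL^2\gamma^2}2\Big)V\le\frac D\gamma+\frac{PS}2+\frac98P\cL\gamma\,(\tilde M+2PT\nu^2).
\]
The coefficient of $\tilde M$ on the right is less than $1/2$.
Lemma~\ref{lem:local} gives $PS/2\le G/16+P\cL^2\gamma^2T\zeta^2$.
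Hence
\[
\frac3{16}G\le\frac D\gamma+\frac94P^2\cL\gamma T\nu^2+P\cL^2\gamma^2T\zeta^2,
\]
which implies the theorem.
\end{proof}

\subsection{Hard Instances}\label{app:lower}

Let $n=m\tau$.
Take a vector $\bc\ne0$ and a finitely supported, mean-zero random vector $\xi$.
Define the \emph{linear process} to be Algorithm~\ref{alg} with $a=m$, with all denominators equal to $1$, and with stochastic gradients that are independent copies of $\bc+\xi$.
Each $\bu_t$ is then an average of $n$ copies, and the law of $(\bv_t)$ does not depend on $\eta$.
Put $Z_t=-\sum_{j<t}\langle\bc,\bv_j\rangle$.
We will make $Z_t$ drift upward, which means that recycling increases the loss $\langle\bc,\bx\rangle$.

\begin{lemma}\label{lem:transfer}
(transfer) Suppose that $\E\|\xi\|^2\le\Sigma^2$, that any $\delta$ layers hold at most a fraction $\kappa$ of $\|\bc\|^2$, and that
\[
|\langle\bc,\bc+\xi\rangle|\le C\ \text{ almost surely},\qquad\Pr\Big(\min_{t<T}Z_t\ge-C\Big)\ge\frac34.
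\]
Let $\rho>1$ and $\cL\gamma\le1$.
Then some convex problem with identical clients satisfies Assumptions 1--4 and \eqref{eq:kappa} pointwise, and has $G/T\ge\sigma_L^2\|\bc\|^2/(2\Sigma^2)$.
Its initial gap satisfies $D\le\sigma_L^2(\|\bc\|^2+4C)/(2\cL\Sigma^2)$.
\end{lemma}

\begin{proof}
Multiplying $\bc$ and $\xi$ by $\sigma_L/\Sigma$ leaves the selection probabilities unchanged, so assume $\Sigma=\sigma_L$.
Let $\phi(0)=0$, and let $\phi'(z)$ be $\cL z/\|\bc\|^2$ clipped to $[-1,1]$.
Set $F_i(\bx)=\phi(\langle\bc,\bx\rangle)$ and $f(\bx,\xi)=F_i(\bx)+\langle\xi,\bx\rangle$.
These losses are convex, $F$ is nonnegative, and Assumptions 1--3 hold.
Every gradient of $F$ is a multiple of $\bc$, so \eqref{eq:kappa} holds pointwise.
Start from $\langle\bc,\bx_0\rangle=\|\bc\|^2/\cL+2C\gamma$.
Then $D=\|\bc\|^2/(2\cL)+2C\gamma$, which is within the stated bound.

First use unit denominators, and couple the run with the linear process.
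One round of local steps changes $\langle\bc,\cdot\rangle$ by at most $C\gamma$.
On the event $\min_{t<T}Z_t\ge-C$, induction shows that the runs agree and that all query points satisfy $\langle\bc,\bx\rangle\ge\|\bc\|^2/\cL$.
Thus $\bg_t=\bc$ for all $t<T$ with probability at least $3/4$.

To use the actual weight norms, append to each layer one coordinate on which $f$ does not depend, with initial value $W$.
There are finitely many histories of samples and draws over $T$ rounds.
Along each history, the updates do not depend on $W$, and $w_{t,l}/W\to1$ as $W\to\infty$.
The probability of each history therefore tends to its probability under unit denominators.
For large $W$, Assumption 4 holds, and $\bg_t=\bc$ for all $t<T$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two constructions and the following observation.
Suppose that, after an almost surely finite time, the path of $Z_t$ splits into i.i.d.\ cycles.
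Suppose also that $Z_t$ is monotone within each cycle and that the increment over a cycle has positive finite mean.
The strong law of large numbers then gives $\inf_tZ_t>-\infty$ almost surely.
Hence $\Pr(\inf_tZ_t\ge-C)\ge7/8$ for all large $C$, independently of $T$ and $\eta$.

\smallskip\noindent\textbf{The exponent $1$.}
Let $\epsilon=1/(8L^2)$, and define $y>0$ by
\[
y^2+(L-1)\epsilon^2=\frac{(L-\delta)\epsilon^2}{1-\kappa}.
\]
Since $\kappa\ge\delta/L$, we have $y\ge\epsilon$.
Put $p=\min\{1/2,1/(4y^2)\}$.
Layers 1 and 2 are scalars, and every other layer has an orthonormal basis $\mathbf o_0,\dots,\mathbf o_{d'}$.
The blocks of $\bc+\xi$ are independent and are given by
\begin{itemize}
\item layer 1: $\frac y{1-p}(1-nX)$, where $X\sim\mathrm{Bernoulli}(p/n)$;
\item layer 2: $nX'-\frac14$, where $X'\sim\mathrm{Bernoulli}((\frac14+\epsilon)/n)$;
\item layers $3,\dots,L$: $\epsilon\,\mathbf o_0\pm\sqrt{n(1-\epsilon^2)}\,\mathbf o_I$, with a uniform sign and an independent uniform $I\in\{1,\dots,d'\}$.
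\end{itemize}
The blocks of the mean $\bc$ have norms $y,\epsilon,\dots,\epsilon$.
So any $L-\delta$ layers hold at least a fraction $1-\kappa$ of $\|\bc\|^2$.
Each block has variance at most $n$, and we take $\Sigma^2=Ln$.

In a layer $l\ge3$, an average of $n$ samples with distinct indices $I$ has norm exactly $1$.
Consider first the idealized process in which these layers always have update norm $1$.
Each of them contributes $\epsilon^2$ to $\langle\bc,\bv_t\rangle$.

The stored norms take finitely many values, and only that of layer 1 can vanish.
While it is nonzero, layer 1 is refreshed with probability bounded away from zero.
A refresh gives the update $0$ when exactly one of the $n$ copies of $X$ equals $1$, which has positive probability.
So layer 1 almost surely acquires score zero, and it is drawn first in every later round.

From then on, consider the cycles between successive refreshes of layer 2.
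Its fresh update is $U=N-\frac14$, where $N\sim\mathrm{Binomial}(n,(\frac14+\epsilon)/n)$, so $\E U=\epsilon$.
Given $U$, the cycle length is geometric with mean $\ell(|U|)$, where
\[
\ell(r)=\prod_{k=2}^\delta\Big(1+\frac1{(L-k)r}\Big).
\]
In each round of the cycle, $Z_t$ changes by $-\epsilon(U+(L-2)\epsilon)$.
Every factor of $\ell$ is decreasing, and the factor $k=2$ gives
\[
\frac{\ell(3/4)}{\ell(1/4)}\le\frac{3L-2}{3L+6}\le1-\frac1L.
\]
We have $U=-\frac14$ with probability at least $\frac12$, and $U\ge\frac34$ otherwise.
Therefore
\[
\E[U\ell(|U|)]\le\ell(3/4)\,\E U-\tfrac18\big(\ell(1/4)-\ell(3/4)\big)\le\ell(1/4)\Big(\epsilon-\frac1{8L}\Big).
\]
The mean increment of $Z_t$ over a cycle is thus at least $\epsilon\,\ell(1/4)\big(\frac1{8L}-(L-1)\epsilon\big)>0$.

Choose $C$ from the observation, large enough also to bound $|\langle\bc,\bc+\xi\rangle|$.
This choice does not depend on $d'$.
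Take $d'\ge8TLn^2$.
With probability at least $7/8$, no layer has a repeated index within any of the $T$ rounds.
On this event the linear process agrees with the idealized one.
Lemma~\ref{lem:transfer} now applies, with a bound on $D$ that is independent of $T$ and $\eta$, and gives
\begin{equation}\label{eq:exp1}
\frac GT\ge\frac{\sigma_L^2}{2Ln}\cdot\frac{(L-\delta)\epsilon^2}{1-\kappa}\ge\frac{1}{128L^5(1-\kappa)}\cdot\frac{\sigma_L^2}{n}.
\end{equation}
This proves the theorem for $2\le\delta\le4$.

For $\delta=1$, take the construction with $L+1$ layers and two recycling slots, and delete layer 1 and one slot.
The cycles are unchanged, and each remaining layer holds a fraction $1/L$ of $\|\bc\|^2$.
This gives $G/T\ge c_L\sigma_L^2/n$.

\smallskip\noindent\textbf{The exponent $\delta/2-1$.}
Let $\delta\ge5$ and $\theta=\sqrt{(1-\kappa)/(L-\delta)}$.
Define
\[
y=\sqrt{1-(L-1)\theta^2},\qquad h=\frac{2(L-1)\theta^2}{y},\qquad p=7L(3L^2)^\delta\,\theta^{\delta-2}.
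\]
There is $\theta_L>0$, depending only on $L$, such that $\theta\le\theta_L$ implies $y\ge\frac23\ge\theta$, $h\le1$, and $p\le\frac12$.
If $\theta>\theta_L$, then $1-\kappa>\theta_L^2$, and \eqref{eq:exp1} proves the claim with a smaller $c_L$.
So assume $\theta\le\theta_L$.

All layers are now scalars, and $\bc=(y,\theta,\dots,\theta)$.
Then $\|\bc\|=1$, and any $\delta$ layers hold at most a fraction $\kappa$ of $\|\bc\|^2$.
Only layer 1 has noise, equal to $\frac{y+h}{1-p}(p-nX)$ with $X\sim\mathrm{Bernoulli}(p/n)$.
Its variance is at most $\Sigma^2=16np$.
The fresh update of layer 1 is
\[
U=y+\frac{y+h}{1-p}(p-N),\qquad N\sim\mathrm{Binomial}(n,p/n).
\]
Consider the cycles between its refreshes.
Given $U$, the cycle length is geometric with mean
\[
\ell(|U|)=\prod_{k=1}^\delta\Big(1+\frac{\theta}{(L-k)|U|}\Big),
\]
and $Z_t$ changes by $Y=-yU-(L-1)\theta^2$ in each round.
There are three cases.
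\begin{itemize}
\item If $N=0$, then $y\le U\le y+2$. Hence $Y\ge-3$ and $\ell(|U|)\le\prod_{k=1}^\delta(1+\frac1{L-k})\le L$.
\item If $N=1$, then $U=-h$. Hence $Y=(L-1)\theta^2$ and $\ell(h)\ge(\theta/(Lh))^\delta\ge(3L^2\theta)^{-\delta}$. This case has probability $p(1-p/n)^{n-1}\ge p/2$.
\item If $N\ge2$, then $U<-h$ and $Y>0$.
\end{itemize}
The mean increment over a cycle is at least $\frac p2\theta^2(3L^2\theta)^{-\delta}-3L=L/2>0$.
The observation and Lemma~\ref{lem:transfer} give
\[
\frac GT\ge\frac{\sigma_L^2}{32np}\ge\frac{(1-\kappa)^{1-\delta/2}}{224L(3L^2)^\delta}\cdot\frac{\sigma_L^2}{n}.
\]
Since $\delta<L$, the constant is bounded below in terms of $L$ alone.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rho}]
Put $\epsilon=(\eta T)^{-1/2}\le1$, and give layer $l$ three coordinates $(p_l,q_l,o_l)$.
Let $\phi(0)=\chi(0)=0$.
Let $\phi'(z)$ be $z$ clipped to $[-\frac1{2L},1]$, and let $\chi'(z)$ be $z$ clipped to $[-\epsilon,\epsilon]$.
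Define
\[
F(\bx)=\phi\Big(\sum_lp_l\Big)+\chi\Big(\sum_lq_l\Big).
\]
This function is convex, nonnegative, and $L$-smooth.
All layers have the same gradient, so any $\delta$ layers hold exactly a fraction $\delta/L$ of its squared norm.

Start from $\sum_lp_l=1$ and $\sum_lq_l=\epsilon(1+L\eta T)$.
Then $D\le\frac12+\epsilon^2(1+L\eta T)\le L+2$.
The sum $\sum_lq_l$ decreases by at most $L\eta\epsilon$ per round, so it stays at least $\epsilon$.
Hence every stored update has second coordinate $\epsilon$, and its norm lies in $[\epsilon,\sqrt2]$.

Set $o_1=\frac34\rho W$ and $o_l=W$ for $l\ge2$.
These coordinates never change, and the others stay bounded over $T$ rounds.
For large $W$, Assumption 4 holds and $w_{t,1}\ge\frac\rho2w_{t,l}$ for all $l\ge2$.
Thus $s_{t,1}/s_{t,l}\le3/(\rho\epsilon)$.
As long as layer 1 has not been drawn, each draw misses it with probability at most $3L/(\rho\epsilon)\le(2T)^{-1/\delta}$.
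Layer 1 is therefore refreshed in a given round $t\ge1$ with probability at most $1/(2T)$.
With probability at least $1/2$, it keeps its initial update $(1,\epsilon,0)$ throughout.

On this event, $\sum_lp_l$ decreases by at least $\eta(1-\frac{L-1}{2L})\ge\eta/2$ in every round.
For $t\ge T/2$, it is at most $1-\eta T/4\le-\frac12$.
Then $\phi'=-\frac1{2L}$, so $\|\bg_t\|^2\ge1/(4L)$.
Since $T\ge6$, at least $T/3$ of the rounds satisfy $T/2\le t<T$.
Hence $G/T\ge\frac12\cdot\frac13\cdot\frac1{4L}=\frac1{24L}$.
\end{proof}

\end{document}
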